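\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Global Regulation of a Nonlinear Flexible Satellite]{Global Robust Output Regulation of a Nonlinear Flexible Satellite Model}
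\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{93C20, 93C10, 93C40, 93B52, 74K10}
\keywords{Flexible satellite, nonlinear PDE-ODE system, output regulation, attitude tracking, internal model principle.}

\begin{document}

\begin{abstract}
We study a nonlinear PDE-ODE model of a satellite in three dimensions. It consists of a rigid hub, which may rotate through arbitrary angles, and linearly elastic appendages that are damped throughout. Control forces and torques act, and errors are measured, only at the hub. The reference velocities and the disturbances are smooth and quasi-periodic with known basic frequencies. We assume that the appendages are exponentially stable when the hub follows the reference exactly. We then prove that a model-free controller drives the position, attitude and velocity errors to zero along every finite-energy solution. The controller has one adaptive gain and oscillators at all integer combinations of the basic frequencies. A large constant gain suffices for a bounded set of initial states. The stability assumption holds if and only if arbitrarily accurate tracking is possible with uniformly square-integrable transient vibrations. For a two-panel satellite with a sinusoidally modulated spin, we also show that a linear controller needs all these frequencies for a generic constant panel load, and that no locally Lipschitz finite-dimensional controller rejects an open set of such loads.
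\end{abstract}

\maketitle

\section{Introduction}

This paper concerns position and attitude tracking for a satellite made of a rigid hub and elastic appendages. The hub has position $x(t)\in\R^3$ and attitude $R(t)\in SO(3)$. Its linear and angular velocities in the hub frame are $\nu=(v,\Omega)\in\R^6$. The material point $\xi$ of an appendage is located at $x+R(\xi+w(\xi,t))$. For linearly elastic appendages the equations of motion are (see \cite{BL} for models of this type)
\begin{subequations}\label{model}
\begin{gather}
\dot x=Rv,\qquad \dot R=R[\Omega]_\times,\label{kin}\\
y=\dot w+\Phi(w)\nu,\qquad \Pi=M\nu+\Phi(w)^*y,\label{mom}\\
\dot\Pi+\Gamma(\nu)\Pi=u+g+\Phi(w)^*f,\label{hub}\\
\ddt\Pp y+\Pp(\Omega\times y)+D\dot w+Kw=\Pp f,\label{app}
\end{gather}
\end{subequations}
where, for $\sigma=(\sigma_1,\sigma_2)\in\R^3\times\R^3$,
\[
\Phi(w)\sigma=\sigma_1+\sigma_2\times(\xi+w),\qquad
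\Gamma(\nu)\sigma=(\Omega\times\sigma_1,\ \Omega\times\sigma_2+v\times\sigma_1).
\]
Here $y$ is the velocity field of the appendages and $\Pi$ is the total linear and angular momentum. The positive definite matrix $M=\operatorname{diag}(mI,I_m)$ contains the mass and the inertia tensor of the hub. The operators $K$ and $D$ describe stiffness and damping, and $\Pp$ projects onto the admissible displacements. The control $u\in\R^6$ is the force and torque on the hub. The disturbances $g$ and $f$ act on the hub and on the appendages. All Coriolis and centrifugal terms are retained, as is the dependence of the inertia on $w$.

Let $(x_r,R_r)$ be a reference motion, that is, a solution of \eqref{kin} with velocity $\nu_r=(v_r,\Omega_r)$. We assume that $\nu_r$, $f$ and $g$ are smooth and quasi-periodic with known basic frequencies. The objective is to achieve
\[
x(t)-x_r(t)\to0,\qquad R_r(t)^TR(t)\to I,\qquad \nu(t)-\nu_r(t)\to0
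\]
by feedback from the errors of the hub, without knowing $M$, $K$, $D$ or the shape of the appendages.

Govindaraj, Humaloja and Paunonen \cite{GHP} solved the velocity tracking problem for a linear planar satellite with two viscously damped panels. One of their controllers is passive and model-free, with one oscillator for each frequency of the signals. Two things change in the nonlinear model. The reference rotation enters the coefficients of the appendage equation and can cause parametric resonance. It also mixes the frequencies, so that the required input in general has infinitely many of them.

Our first contribution is a global solution of the regulation problem for \eqref{model} (Theorem \ref{thm.global}). Apart from the standing assumptions on the model and the signals, we only assume that the linear equation of the appendages along the reference rotation is exponentially stable. We call this the minimum phase condition. The initial state, the disturbances and the translational reference may be arbitrarily large. The controller has oscillators at all combination frequencies and one adaptive gain. On a bounded set of initial states a large constant gain suffices (Theorem \ref{thm.fixed}).

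Our second contribution concerns necessity. The minimum phase condition is equivalent to the existence of inputs that give arbitrarily accurate tracking with uniformly square-integrable transient vibrations (Theorem \ref{thm.nec}). For the two-panel satellite with a modulated spin and a generic constant panel load, a linear controller must contain every combination frequency. No locally Lipschitz finite-dimensional controller rejects an open set of these loads (Theorem \ref{thm.im}). In particular, neither controller structure of \cite{GHP} gives robust exact regulation of the nonlinear model.

The main difficulty is the one identified in \cite{GHP}: the appendages do not form a well-posed system from hub velocity to reaction force. The reaction force is not controlled by the energy, so high-gain arguments based on a normal form are not available. We use two estimates at different levels of regularity. The reaction force cancels from a relative energy identity, and the remaining errors involve the deformation only through its $L^2$-norm. This weak norm can be estimated by the minimum phase condition without differentiating the hub velocity.

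Nonlinear PDE models of rotating flexible bodies have mostly been studied for stabilization. A body with a beam rotating about a fixed axis is stabilized in \cite{XB,CA}, and boundary feedback on the beam is used in three dimensions in \cite{Mor}. Partial stability of an orbiting satellite with a boom is obtained in \cite{KYZ} by state feedback, with well-posedness as an assumption. Model-based attitude control laws are given in \cite{AD}. Attitude tracking is well understood for rigid bodies \cite{EG,CH} and for models with finitely many modes \cite{DG}. We know of no earlier result on exact robust regulation for a nonlinear three-dimensional PDE model of a satellite.

Passive internal model controllers for linear infinite-dimensional systems are developed in \cite{RW,Pau,LZW}, and funnel control of positions for passive systems in \cite{HR}. Constant references for nonlinear contraction semigroups are treated in \cite{VB}. The closest nonlinear result is due to Astolfi, Praly and Marconi \cite{APM}. They use infinitely many weighted oscillators, in the tradition of repetitive control \cite{HYON}, to obtain local exact regulation of periodic finite-dimensional minimum phase systems in normal form. We take this form of internal model from them, and the passive interconnection from \cite{RW,Pau,GHP}. The combined error variable and the relative energy follow \cite{SL,EG}, and the gain adaptation is a variant of that in \cite{WB}. A counterexample to robust finite-dimensional regulation under unstructured perturbations of an ODE was given in \cite{BAM}. Theorem \ref{thm.im}(b) is an obstruction of the same kind for the satellite.

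Section \ref{sec.abs} states the assumptions on the model and proves an energy identity. Section \ref{sec.sta} analyses the appendages along the reference motion. Section \ref{sec.or} contains the controller and the main theorems, and Section \ref{sec.con} lists what remains open.

\subsection{Notation}
We write $\T^N=(\R/2\pi\Z)^N$ and $[\Omega]_\times\xi=\Omega\times\xi$. Cross products of vector fields are taken pointwise. The two $\R^3$-components of $\sigma\in\R^6$ are $\sigma_1$ and $\sigma_2$. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on the satellite and on $\nu_r,f,g$, and not on the initial time, the initial state or the gain.

\section{Abstract Formulation of the Satellite Model}\label{sec.abs}

\subsection{The Appendages}
The mass distribution of the undeformed appendages is a finite, compactly supported Borel measure $\mu$ on $\R^3$. Let $L=L^2(\mu;\R^3)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$. The adjoint in \eqref{mom} is
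\[
\Phi(w)^*y=\Big(\int y\,d\mu,\ \int(\xi+w)\times y\,d\mu\Big).
\]
The admissible displacements form a closed subspace $H\subset L$, and $\Pp$ is the orthogonal projection onto $H$. Throughout the paper we make the following assumption.

\begin{itemize}
\item[(A)] There are Hilbert spaces $V\subset V_d\subset H$, with dense and continuous inclusions, such that $V\subset H$ is compact. The operators $K:V\to V'$ and $D:V_d\to V_d'$ are those associated with the inner products $a$ of $V$ and $d$ of $V_d$, with $H$ as pivot space.
\end{itemize}

We denote the norms by $\norm{\cdot}_V$ and $\norm{\cdot}_d$, and the smallest eigenvalue of $K$ by $\lambda_1$. The inequality $\norm{\phi}\le C\norm{\phi}_d$ says that the damping acts throughout the appendages. Assumption (A) covers any finite collection of Euler--Bernoulli beams, Kirchhoff plates and three-dimensional elastic bodies clamped to the hub, with viscous, structural or Kelvin--Voigt damping.

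\begin{example}[Two panels]\label{ex}
Let $\mathbf i,\mathbf j,\mathbf k$ be the axes of the hub. Let $\mu$ be the length measure on $[-1,1]\mathbf i$, and let $H$ consist of the fields $\phi\,\mathbf j$ with $\phi\in L^2(-1,1)$. Take
\[
V=\{\phi\in H^2(-1,1):\phi(0)=\phi'(0)=0\},\qquad a(\phi,\phi)=EI\int_{-1}^1|\phi''|^2d\xi,
\]
and $D=\gamma I$ with $\gamma>0$. The planar linearization at rest is the model of \cite{GHP} with $\rho a=1$, with one difference. Our damping is internal: it acts on the velocity relative to the hub and conserves momentum.
\end{example}

\subsection{The Coupled System}
For an interval $J$, let $\cW(J)$ be the space of $z\in C(J;V)\cap C^1(J;H)$ with $\dot z\in L^2_{\rm loc}(J;V_d)$.

\begin{definition}
A \emph{solution} of \eqref{model} on $J$ consists of $w\in\cW(J)$, a continuous $\nu$, and $(x,R)$ of class $C^1$, which satisfy the equations in the sense of distributions in time.
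\end{definition}

On $\cH=H\times\R^6$ define the self-adjoint mass operator $\cM(w)$ by
\[
\ip{\cM(w)\Psi}{\Psi}=M\sigma\cdot\sigma+\norm{\phi+\Phi(w)\sigma}^2,\qquad\Psi=(\phi,\sigma).
\]
It is a quadratic polynomial in $w\in H$, and
\begin{equation}\label{coer}
\norm{\cM(w)}+\norm{\cM(w)^{-1}}\le C(1+\norm{w}^2).
\end{equation}
With $X=(\dot w,\nu)$ we have $\cM(w)X=(\Pp y,\Pi)$. Thus \eqref{hub}--\eqref{app} read
\begin{equation}\label{abs}
\ddt\big(\cM(w)X\big)+(D\dot w+Kw,0)=\mathcal F(t,w,X)+(0,u),
\end{equation}
where the $\cH$-valued map $\mathcal F$ is polynomial in $(w,X)\in H\times\cH$ and affine in $\dot w$.

We need two algebraic identities. The first is
\begin{equation}\label{skew}
\sigma\cdot\Gamma(\sigma)\sigma'=0,\qquad \sigma,\sigma'\in\R^6.
\end{equation}
The second follows from the Jacobi identity and $\Phi(w)\nu=y-\dot w$:
\[
\sigma\cdot\Gamma(\nu)\Phi(w)^*y=\ip{\Omega\times y}{\Phi(w)\sigma}-\ip{y}{\sigma_2\times\dot w}.
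\]
Consequently, for each fixed $\Psi=(\phi,\sigma)\in V\times\R^6$, a solution satisfies
\begin{equation}\label{weak}
\begin{aligned}
&\ddt\ip{\cM(w)X}{\Psi}+d(\dot w,\phi)+a(w,\phi)\\
&\quad=\ip{y}{\sigma_2\times\dot w}+\ip{f-\Omega\times y}{\phi+\Phi(w)\sigma}+\big(u+g-\Gamma(\nu)M\nu\big)\cdot\sigma .
\end{aligned}
\end{equation}

The next lemma justifies our energy computations.

\begin{lemma}\label{lem.energy}
Let $w:[0,T]\to H$ be Lipschitz and put $\mathcal N(t)=\cM(w(t))$. Suppose that $z\in L^\infty(0,T;V)$, $\dot z\in L^2(0,T;V_d)$, $Z=(\dot z,e)\in L^\infty(0,T;\cH)$, and
\[
\ddt(\mathcal NZ)+(D\dot z+Kz,0)=F\in L^2(0,T;\cH).
\]
Then $(z,Z)\in C([0,T);V\times\cH)$. The function $S=\frac12\ip{\mathcal NZ}{Z}+\frac12\norm{z}_V^2$ is locally absolutely continuous, and
\[
\dot S+\norm{\dot z}_d^2=\ip{F-\tfrac12\dot{\mathcal N}Z}{Z}.
\]
\end{lemma}

\begin{proof}
Fix $T'<T$. Let $J_\delta$ be convolution in time with a standard mollifier $j_\delta$ supported in $(-\delta,0)$. On $[0,T']$ the pair $(J_\delta z,J_\delta Z)$ solves the same equation with right-hand side $J_\delta F+F_\delta$, where
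\[
F_\delta=\ddt\big(\mathcal NJ_\delta Z-J_\delta(\mathcal NZ)\big)
=\dot{\mathcal N}J_\delta Z+\int j_\delta'(t-s)\big(\mathcal N(t)-\mathcal N(s)\big)Z(s)\,ds .
\]
Since $\mathcal N$ is Lipschitz, the maps $Z\mapsto F_\delta$ are uniformly bounded on $L^2$. They tend to zero on smooth $Z$, and hence on all of $L^2$. This is Friedrichs' commutator argument.

The identity holds for the mollified pairs and for their differences. For a difference, it shows that $\dot S\to0$ in $L^1(0,T')$, while also $S\to0$ in $L^1(0,T')$. Therefore the mollified pairs are Cauchy in $C([0,T'];V\times\cH)$, and we may pass to the limit.
\end{proof}

\section{Stability of the Zero Dynamics}\label{sec.sta}

Fix $N\ge1$ and $\omega\in\R^N$ with rationally independent components. A function is \emph{quasi-periodic} if it has the form $t\mapsto F(\omega t)$ with $F\in C^\infty(\T^N)$. Its Fourier coefficients $\hat F(n)$, $n\in\Z^N$, are those of $F$. From now on $\nu_r$, $g$ and $f$ are quasi-periodic with values in $\R^6$, $\R^6$ and $L$. This includes all finite sums of sinusoids: take for $\omega$ a basis of the group generated by their frequencies.

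If $\nu=\nu_r$, then \eqref{app} becomes
\begin{equation}\label{zero}
\cL w=\Pp\big(f-\Phi(0)\dot\nu_r-\Omega_r\times\Phi(0)\nu_r\big),
\end{equation}
where
\begin{gather*}
\cL z=\ddot z+(D+G(t))\dot z+(K+B(t))z,\\
Gz=2\Pp(\Omega_r\times z),\qquad Bz=\Pp\big(\dot\Omega_r\times z+\Omega_r\times(\Omega_r\times z)\big).
\end{gather*}
The equation $\ddot z+D\dot z+Kz=0$ generates a contraction semigroup on $\E=V\times H$, and $G$ and $B$ are bounded perturbations. Thus $\cL z=0$ defines an evolution family on $\E$ with
\begin{equation}\label{growth}
\norm{\cU(t,s)}\le C\ee^{-\alpha_0(t-s)},\qquad -\infty<s\le t<\infty,
\end{equation}
for some $\alpha_0\in\R$. For continuous $h$ with values in $H$, the solutions of $\cL z=h$ in $\cW$ are exactly those given by the variation of constants formula (see \cite[Ch.~XVIII]{DL} for the variational theory).

\begin{definition}
The \emph{minimum phase condition} (MP) holds if \eqref{growth} holds with $\alpha_0>0$.
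\end{definition}

This condition involves only the appendages and $\Omega_r$. The following theorem gives ways to check it. Part (b) is the classical critical speed condition, compare \cite{BL,XB}.

\begin{theorem}\label{thm.mp}
\begin{itemize}
\item[(a)] Let $\delta,\bar\Omega>0$. Suppose that $|\Omega_r|\le\bar\Omega$ and that $\norm{\Omega_r(t)\times\phi}^2\le(1-\delta)\norm{\phi}_V^2$ for all $t$ and $\phi\in V$. Then \textup{(MP)} holds if $\sup|\dot\Omega_r|$ is below a positive constant depending only on $\delta$, $\bar\Omega$ and the appendages.
\item[(b)] For constant $\Omega_r$, \textup{(MP)} holds if and only if $\norm{\Omega_r\times\phi}<\norm{\phi}_V$ for all $\phi\in V\setminus\{0\}$.
\item[(c)] Suppose that all fields in $H$ are pointwise parallel to one unit vector field, and that $D=\gamma I$ with $\gamma^2<4\lambda_1$. Then \textup{(MP)} holds if the mean value of $|\Omega_r|^2$ is less than $\gamma(\lambda_1-\gamma^2/4)^{1/2}$.
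\end{itemize}
\end{theorem}

\begin{proof}
(a) For a solution of $\cL z=0$ put
\[
Q_\varepsilon=\tfrac12\big(\norm{\dot z}^2+\norm{z}_V^2-\norm{\Omega_r\times z}^2\big)+\varepsilon\big(\ip{\dot z}{z}+\tfrac12\norm{z}_d^2\big).
\]
Then
\begin{align*}
\dot Q_\varepsilon={}&-\norm{\dot z}_d^2-\ip{\dot\Omega_r\times z}{\dot z+\Omega_r\times z}\\
&+\varepsilon\big(\norm{\dot z}^2-2\ip{\Omega_r\times\dot z}{z}-\norm{z}_V^2+\norm{\Omega_r\times z}^2\big).
\end{align*}
For small $\varepsilon>0$, $Q_\varepsilon$ is equivalent to $\norm{(z,\dot z)}_\E^2$, and $\dot Q_\varepsilon\le(-c+C|\dot\Omega_r|)Q_\varepsilon$. The constants $c,C>0$ depend only on the stated quantities.

(b) By compactness of $V\subset H$, the strict inequality implies the hypothesis of (a). Conversely, suppose that it fails for $\phi\ne0$ and that (MP) holds. For the solution starting at $(\phi,0)$, the function $Q_0$ is nonpositive, nonincreasing and tends to zero. Thus $Q_0\equiv0$ and $\dot z\equiv0$, which contradicts $z\to0$.

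(c) Here $G=0$ and $\norm{B(t)}\le|\Omega_r(t)|^2$. The function $Q=\norm{\dot z+\frac\gamma2z}^2+\norm{z}_V^2-\frac{\gamma^2}4\norm{z}^2$ is equivalent to $\norm{(z,\dot z)}_\E^2$, and
\[
\dot Q=-\gamma Q-2\ip{Bz}{\dot z+\tfrac\gamma2z}\le\big(-\gamma+(\lambda_1-\gamma^2/4)^{-1/2}|\Omega_r|^2\big)Q.
\]
The averages of $|\Omega_r|^2$ over long intervals converge uniformly to its mean value, and the claim follows.
\end{proof}

The simulations in \cite{GHP} use $EI=1$, $\gamma=5$ and the angular velocity $2-\sin5t+1.5\cos2t$. Its mean square is $5.625$. Since $\lambda_1>12$, the bound in (c) exceeds $11$. Hence Example \ref{ex} with these data satisfies (MP).

\begin{lemma}\label{lem.steady}
Assume \textup{(MP)}. Then \eqref{zero} has exactly one solution $w_*$ on $\R$ with $(w_*,\dot w_*)$ bounded in $\E$. It is quasi-periodic with values in $V$.
\end{lemma}

\begin{proof}
Write \eqref{zero} as a first order equation on $\E$, and shift the phase by $\theta\in\T^N$:
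\[
\dot{\mathbf w}=A\mathbf w+P_\theta(t)\mathbf w+F_\theta(t),\qquad P_\theta(t)=P(\theta+\omega t),\quad F_\theta(t)=F(\theta+\omega t).
\]
Here $A$ is the generator of the unperturbed semigroup, $P$ is smooth with values in the bounded operators, and $F$ is smooth. By (MP), the operator $(\mathcal Rh)(t)=\int_{-\infty}^t\cU(t,s)h(s)\,ds$ is bounded on $C_b(\R;\E)$. A function $\mathbf w\in C_b(\R;\E)$ is a mild solution if and only if
\[
\mathbf w=\mathcal R\big((P_\theta-P_0)\mathbf w+F_\theta\big).
\]
For $\theta$ in a neighbourhood $O$ of $0$, a Neumann series gives a unique solution $\mathbf w_\theta$, and it is smooth in $\theta$.

A time shift by $t$ turns the equation for $\theta$ into the equation for $\theta+\omega t$, and the sets $O+\omega t$ cover $\T^N$. Therefore existence, uniqueness and smoothness hold for all $\theta$. By uniqueness $\mathbf w_0(t)=\mathbf w_{\omega t}(0)$, which proves the claim.
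\end{proof}

Let $y_*$, $\Pi_*$ and $u_*$ be obtained by inserting $(w_*,\nu_r)$ in \eqref{mom} and \eqref{hub}. They are quasi-periodic. The function $u_*$ is the input that keeps the hub on the reference in steady state.

Now take any solution of \eqref{model} and put $z=w-w_*$ and $\tilde\nu=(\tilde v,\tilde\Omega)=\nu-\nu_r$. Since $y-y_*=\dot z+\Omega_r\times z+\Phi(w)\tilde\nu$, subtracting the two copies of \eqref{app} gives
\begin{equation}\label{err}
\cL z=\dot h_1+h_2,\qquad h_1=-\Pp\Phi(w)\tilde\nu,\qquad h_2=-\Pp\big(\Omega_r\times\Phi(w)\tilde\nu+\tilde\Omega\times y\big).
\end{equation}
Moreover,
\begin{equation}\label{hbound}
\norm{h_1}+\norm{h_2}\le C|\tilde\nu|\big(\norm{\dot z}+(1+|\tilde\nu|)(1+\norm{z})\big).
\end{equation}
The function $h_1$ is only continuous. The next lemma estimates $z$ without differentiating it.

\begin{lemma}\label{lem.weak}
Let $\alpha<\alpha_0$, with $\alpha_0$ as in \eqref{growth}, and let $J=[t_0,T)$. If $z\in\cW(J)$ satisfies $\cL z=\dot h_1+h_2$ with $h_1,h_2\in C(J;H)$, then $\norm{z(t)}\le\ell(t)$, where
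\begin{align*}
\ell(t)={}&C_\alpha\ee^{-\alpha(t-t_0)}\big(\norm{z(t_0)}_V+\norm{\dot z(t_0)-h_1(t_0)}\big)\\
&+C_\alpha\int_{t_0}^t\ee^{-\alpha(t-s)}\big(\norm{h_1(s)}+\norm{h_2(s)}\big)\,ds .
\end{align*}
\end{lemma}

\begin{proof}
Define $z_1$ and $z_2$ by
\begin{gather*}
\dot z_1=z-z_2,\qquad \cL z_2=h_2+\dot G(z-z_2)+\dot Bz_1,\\
z_1(t_0)=0,\qquad z_2(t_0)=z(t_0),\qquad \dot z_2(t_0)=\dot z(t_0)-h_1(t_0).
\end{gather*}
This linear system for $(z_2,\dot z_2,z_1)\in\E\times H$ has bounded coupling terms, so it has a solution with $z_2\in\cW(J)$. It follows that $z_1\in C^1(J;V)\cap C^2(J;H)$. In the sense of distributions,
\[
\ddt(\cL z_1)=\cL\dot z_1+\dot G\dot z_1+\dot Bz_1=\dot h_1 .
\]
Since $z_1(t_0)=\dot z_1(t_0)=0$ and $\ddot z_1(t_0)=h_1(t_0)$, we conclude that $\cL z_1=h_1$.

Variation of constants now gives
\[
\norm{(z_1,\dot z_1)(t)}_\E\le C\int_{t_0}^t\ee^{-\alpha_0(t-s)}\norm{h_1(s)}\,ds.
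\]
Apply it again to $\cL z_2=h_2+\dot G\dot z_1+\dot Bz_1$, and use $(1+t)\ee^{-\alpha_0t}\le C_\alpha\ee^{-\alpha t}$ for $t\ge0$. The claim follows from $z=\dot z_1+z_2$.
\end{proof}

\section{Robust Output Regulation of the Satellite Model}\label{sec.or}

The measured errors of the hub are
\[
p=R^T(x-x_r),\qquad R_e=R_r^TR,\qquad \nu_e=(v_e,\Omega_e)=(v-R_e^Tv_r,\ \Omega-R_e^T\Omega_r).
\]
Let $(q_0,q)\in\R\times\R^3$ be either of the two continuous unit quaternions representing $R_e$. Then $|R_e-I|=2|q|$, $\dot R_e=R_e[\Omega_e]_\times$, and
\begin{equation}\label{pose}
\dot p=-\Omega\times p+v_e,\qquad \dot q_0=-\tfrac12q\cdot\Omega_e,\qquad \dot q=\tfrac12(q_0\Omega_e+q\times\Omega_e).
\end{equation}

\medskip
\noindent\textbf{The Robust Output Regulation Problem.} Find an error feedback controller, depending only on $\omega$, such that the following hold for every satellite satisfying (A) and all quasi-periodic $\nu_r,f,g$ for which (MP) holds.
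\begin{itemize}
\item[(a)] The closed loop has a solution for every initial state. Every maximal solution is global, and its state is bounded.
\item[(b)] Along every maximal solution, $x-x_r\to0$, $R_e\to I$ and $\nu-\nu_r\to0$.
\item[(c)] Along every maximal solution, $(w-w_*,\dot w-\dot w_*)\to0$ in $\E$ and $u-u_*\to0$.
\end{itemize}

\subsection{A Passive Controller with All Combination Frequencies}
We combine the errors into
\[
e=\nu_e+\varrho,\qquad \varrho=\Big(\frac{p}{\sqrt{1+|p|^2}},\ q\Big)\in\R^6 .
\]
The controller state is a sequence $\eta=(\eta_n)\in\ell^2(\Z^N;\mathbb C^6)$ with $\eta_{-n}=\overline{\eta_n}$. With $c_n=(1+|n|)^{-N-1}$, the controller is
\begin{equation}\label{con}
\dot\eta_n=i(n\cdot\omega)\eta_n-c_ne,\qquad u=\sum_{n\in\Z^N}c_n\eta_n-\kappa e .
\end{equation}
The gain $\kappa$ is either a positive constant or is given by
\begin{equation}\label{gain}
\kappa=\exp(k^2),\qquad \dot k=|e|^2,\qquad k(t_0)\ge0 .
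\end{equation}
The closed-loop state is $(w,\dot w,\nu,p,q_0,q,\eta,k)$, with $(w,\dot w)\in\E$ and with $k$ omitted for constant gain. Since $(|n|c_n)\in\ell^2$, the sum in \eqref{con} is continuously differentiable, with derivative bounded by $C(\norm{\eta}+|e|)$.

\begin{theorem}\label{thm.global}
The controller \eqref{con}, \eqref{gain} solves the robust output regulation problem. In particular, the gain $\kappa$ has a finite limit.
\end{theorem}

For the constant gain version, assume (MP) and put
\[
\eta_{*n}(t)=c_n^{-1}\hat u_*(n)\ee^{in\cdot\omega t}.
\]
Because $u_*$ is quasi-periodic, its coefficients decay faster than any power of $|n|$, and $\eta_*(t)\in\ell^2$. Thus $\eta_*$ solves \eqref{con} with $e=0$ and output $u_*$. With $z=w-w_*$, define
\begin{gather*}
Y=\sqrt{1+|p|^2}-1+2(1-q_0),\\
\cE=\norm{z}_V^2+\norm{\dot z}^2+|\nu_e|^2+\norm{\eta-\eta_*}^2+Y .
\end{gather*}

\begin{theorem}\label{thm.fixed}
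Assume \textup{(MP)} and let $\rho>0$. There are $\kappa_\rho,C_\rho>0$ with the following property. For every constant gain $\kappa\ge\kappa_\rho$, every $t_0\in\R$ and every initial state with $\cE(t_0)\le\rho$, the conclusions \textup{(a)--(c)} hold, and
\begin{equation}\label{unif}
\sup_{t\ge t_0}\cE(t)+\int_{t_0}^\infty\big(\norm{z}_V^2+\norm{\dot z}^2+\kappa|e|^2\big)\,dt\le C_\rho\,\cE(t_0).
\end{equation}
\end{theorem}

The proof has four steps. We first construct solutions. We then estimate the energy of the motion relative to the steady state. Next we combine this estimate with Lemma \ref{lem.weak} in one differential inequality. Finally we show that the inequality forces $e$ to be square integrable, and that this implies convergence.

\begin{lemma}\label{lem.exist}
For either choice of gain, the closed loop has a local solution for every initial state. A maximal solution with bounded state is global. The solution is unique if
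\begin{equation}\label{reg}
\dot w(t_0)\in V,\qquad Kw(t_0)+D\dot w(t_0)\in H .
\end{equation}
\end{lemma}

Condition \eqref{reg} describes the domain of the generator $A$, which is dense in $\E$. Uniqueness is not used below.

\begin{proof}
\emph{Existence.} Choose increasing finite-dimensional spaces $V_j\ni w(t_0)$ whose union is dense in $V$. Test \eqref{abs} with $V_j\times\R^6$, project $\dot w(t_0)$ onto $V_j$ in $H$, and keep the other equations. This gives a locally Lipschitz ODE coupled to the unitary group in \eqref{con}, so there is a local solution with components $(w_j,X_j)$. By the energy identity and \eqref{coer}, the function
\[
Q_j=\tfrac12\ip{\cM(w_j)X_j}{X_j}+\tfrac12\norm{w_j}_V^2+\norm{\eta_j}^2+|p_j|^2+k_j
\]
satisfies $\dot Q_j+\norm{\dot w_j}_d^2\le\Xi(Q_j)$, with $\Xi$ continuous and independent of $j$ and $t_0$. Hence the states are uniformly bounded, and $\dot w_j$ is bounded in $L^2(V_d)$. This holds on an interval whose length depends only on a bound for the initial state.

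By compactness of $V\subset H$, a subsequence of $w_j$ converges uniformly in $H$. Therefore $\cM(w_j)^{-1}$ converges uniformly in operator norm. For $\Psi\in\bigcup_jV_j\times\R^6$, the functions $\ip{\cM(w_j)X_j}{\Psi}$ are bounded in $H^1$ for large $j$. So, along a further subsequence, $\cM(w_j)X_j$ and then $X_j$ converge weakly in $\cH$, uniformly in time. In particular $\nu_j$ converges uniformly, and so do the pose errors, the controller states and the inputs. Since $\mathcal F$ is affine in $\dot w$, we can pass to the limit in \eqref{abs}. By Lemma \ref{lem.energy} the limit is continuous, so it is a solution.

\emph{Continuation.} Let a solution on $[t_0,T)$ with $T<\infty$ have bounded state. Then $\dot w\in L^2(t_0,T;V_d)$ by Lemma \ref{lem.energy}. As $t\to T$, $w$ converges in $H$ and weakly in $V$, and $\cM(w)X$ converges weakly by \eqref{abs}. Thus $X$ converges weakly, and the remaining components converge strongly. We restart from the limit. The concatenated function satisfies the equations, and it is continuous by Lemma \ref{lem.energy}.

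\emph{Uniqueness.} Under \eqref{reg}, choose $V_j\ni\dot w(t_0)$. Then $\dot X_j(t_0)$ is bounded in $\cH$. The time derivative of the Galerkin equation has the form in Lemma \ref{lem.energy}, tested with $V_j\times\R^6$, with unknowns $(\dot w_j,\dot X_j)$. Its right-hand side is
\[
\ddt\big(\mathcal F+(0,u_j)\big)-\ddot{\cM}X_j-\dot{\cM}\dot X_j,
\]
where $\cM=\cM(w_j(t))$. The norm of this expression is at most $C(1+\norm{\dot X_j})$, with $C$ depending on the bound for the state and on the gain. Gronwall's inequality gives a solution with $\dot X\in L^\infty(\cH)$ and $\dot w\in L^\infty(V)$ on the same interval as before. By \eqref{abs} and weak continuity, it satisfies \eqref{reg} at every time.

Let $(w',X')$ belong to another solution with the same initial state. Apply Lemma \ref{lem.energy} to the difference, with mass operator $\cM(w')$. The right-hand side is the difference of the right-hand sides of \eqref{abs} minus $\ddt\big((\cM(w')-\cM(w))X\big)$. Since $\dot X$ is bounded, its norm is at most a constant times the distance between the two states. The other equations are locally Lipschitz, so Gronwall's inequality shows that the solutions agree. Iteration covers every compact interval of existence.
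\end{proof}

For the rest of this subsection we assume (MP) and consider a maximal closed-loop solution. Put
\[
r=|e|+|\varrho|,\qquad \nu_c=(v_c,\Omega_c)=\nu-e,\qquad \psi=\nu_c-\nu_r .
\]
We have $|\varrho|\le\sqrt2$, $|\nu_e|\le r$, and
\[
\psi=\big((R_e^T-I)v_r,\ (R_e^T-I)\Omega_r\big)-\varrho .
\]
By \eqref{pose}, the derivative of $\varrho_1$ is $-\Omega\times\varrho_1$ plus a vector of length at most $|v_e|$. It follows that
\begin{equation}\label{psi}
|\psi|\le C|\varrho|,\qquad |\nu_c|\le C,\qquad |\tilde\nu|+|\dot\varrho|+|\dot\psi|\le Cr .
\end{equation}

\begin{lemma}\label{lem.rel}
Let $Z=(\dot z,e)$ and $S=\frac12\ip{\cM(w)Z}{Z}+\frac12\norm{z}_V^2$. Then
\[
\dot S+\tfrac12\norm{\dot z}_d^2\le(u-u_*)\cdot e+C\norm{z}^2+Cr^2(1+\norm{z}^2).
\]
\end{lemma}

\begin{proof}
Put $y_c=\dot w_*+\Phi(w)\nu_c$ and $\chi=y-y_c=\dot z+\Phi(w)e$. Both $\nu_c$ and $y_c$ are continuously differentiable. For $\Psi=(\phi,\sigma)\in V\times\R^6$,
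\[
\ip{\cM(w)X}{\Psi}=\ip{\cM(w)Z}{\Psi}+M\nu_c\cdot\sigma+\ip{y_c}{\phi+\Phi(w)\sigma}.
\]
Let $f_*=\dot y_*+\Omega_r\times y_*-f$. For the steady state, \eqref{weak} reads
\[
d(\dot w_*,\phi)+a(w_*,\phi)=-\ip{f_*}{\phi+\Phi(w_*)\sigma}+\big(u_*+g-M\dot\nu_r-\Gamma(\nu_r)M\nu_r\big)\cdot\sigma .
\]
Subtracting this from \eqref{weak}, we obtain
\begin{align*}
&\ddt\ip{\cM(w)Z}{\Psi}+d(\dot z,\phi)+a(z,\phi)\\
&\quad=\ip{\chi}{\sigma_2\times\dot w}-\ip{\Omega\times\chi+\beta}{\phi+\Phi(w)\sigma}-\ip{f_*}{\sigma_2\times z}+(u-u_*-\zeta)\cdot\sigma,
\end{align*}
where
\begin{align*}
\beta&=\ddt(y_c-y_*)+\Omega\times(y_c-y_*)+\tilde\Omega\times y_*,\\
\zeta&=M\dot\psi+\Gamma(\nu)M\nu-\Gamma(\nu_r)M\nu_r .
\end{align*}
The right-hand side is a bounded functional of $\Psi\in\cH$, continuous in time, so Lemma \ref{lem.energy} applies. Since $\frac12\ip{\dot{\cM}Z}{Z}=\ip{\chi}{e_2\times\dot w}$ and $\ip{\Omega\times\chi}{\chi}=0$, it gives
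\begin{equation}\label{exact}
\dot S+\norm{\dot z}_d^2=(u-u_*)\cdot e-\ip{\beta}{\chi}-\ip{f_*}{e_2\times z}-\zeta\cdot e .
\end{equation}

Write $s=r(1+\norm{z})$. From $y_c-y_*=\Phi(w_*)\psi+\Omega_c\times z$ and \eqref{psi} we get
\[
\norm{\beta-\Omega_c\times\dot z}\le C(\norm{z}+s),\qquad \norm{\chi-\dot z}\le Cs .
\]
As $\ip{\Omega_c\times\dot z}{\dot z}=0$, it follows that
\[
|\ip{\beta}{\chi}|+|\ip{f_*}{e_2\times z}|\le C(\norm{z}+s)(\norm{\dot z}+s).
\]
By \eqref{skew}, $e\cdot\Gamma(\nu)M\nu=e\cdot\Gamma(\nu_c)M\nu$. Hence
\[
|\zeta\cdot e|=\big|\big(M\dot\psi+\Gamma(\nu_c)M\tilde\nu+\Gamma(\psi)M\nu_r\big)\cdot e\big|\le Cr^2 .
\]
Insert these bounds in \eqref{exact}, and use $\norm{\dot z}\le C\norm{\dot z}_d$ and Young's inequality.
\end{proof}

Let $\ell$ be the function given by Lemma \ref{lem.weak} for \eqref{err}, with $\alpha=\alpha_0/2>0$. Put $\cI(t)=\int_{t_0}^t|e|^2$.

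\begin{lemma}\label{lem.main}
There is a constant $\Lambda\ge1$ such that $U=S+\frac12\norm{\eta-\eta_*}^2+\Lambda\ell^2$ satisfies
\begin{equation}\label{main}
\dot U+\tfrac14\norm{\dot z}_d^2+\ell^2+\kappa|e|^2\le Cr^2(1+U).
\end{equation}
Moreover,
\begin{equation}\label{Y}
Y(t)\le Y(t_0)+\tfrac12\cI(t),\qquad \int_{t_0}^tr^2\le4Y(t_0)+4\cI(t),
\end{equation}
and
\begin{equation}\label{gron}
1+U(t)+\int_{t_0}^t\big(\tfrac14\norm{\dot z}_d^2+\ell^2+\kappa|e|^2\big)\le\big(1+U(t_0)\big)\ee^{C(Y(t_0)+\cI(t))}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{con},
\[
\tfrac12\ddt\norm{\eta-\eta_*}^2=-(u-u_*)\cdot e-\kappa|e|^2 .
\]
Adding Lemma \ref{lem.rel} and using $\norm{z}\le\ell$ gives, for some constant $C_1$,
\begin{equation}\label{one}
\ddt\big(S+\tfrac12\norm{\eta-\eta_*}^2\big)+\tfrac12\norm{\dot z}_d^2+\kappa|e|^2\le C_1\ell^2+Cr^2(1+\ell^2).
\end{equation}
By \eqref{hbound} and \eqref{psi},
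\[
\dot\ell\le-\alpha\ell+Cr\norm{\dot z}+C(r+r^2)(1+\ell).
\]
Multiply by $2\ell$ and apply Young's inequality. For every $\delta>0$ we get
\begin{equation}\label{two}
\ddt\ell^2\le-\alpha\ell^2+\delta\norm{\dot z}_d^2+C_\delta r^2(1+\ell^2).
\end{equation}
Choose $\Lambda\ge1$ with $\alpha\Lambda\ge C_1+1$, and then $\delta=1/(4\Lambda)$. The sum of \eqref{one} and $\Lambda$ times \eqref{two} gives \eqref{main}.

By \eqref{pose},
\[
\dot Y=\varrho\cdot\nu_e=\varrho\cdot e-|\varrho|^2\le\tfrac12|e|^2-\tfrac12|\varrho|^2.
\]
Since $Y\ge0$, this proves \eqref{Y}. Finally, \eqref{gron} follows from \eqref{main}, \eqref{Y} and Gronwall's inequality.
\end{proof}

\begin{lemma}\label{lem.conv}
If $\cI$ is bounded on the maximal interval of existence, then the solution is global, its state is bounded, and \textup{(b)} and \textup{(c)} hold.
\end{lemma}

\begin{proof}
By \eqref{Y} and \eqref{gron}, the functions $U$ and $Y$ are bounded, and so is $\kappa$. Thus the state is bounded by \eqref{coer}, and the solution is global by Lemma \ref{lem.exist}. The same inequalities show that $r$, $\norm{z}$ and $\norm{\dot z}$ belong to $L^2(t_0,\infty)$. In the rest of the proof, constants may depend on the bound for the state.

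We have $\dot z-h_1\in C(H)\cap H^1_{\rm loc}(V')$ and $z\in C(V)\cap C^1(H)$. We may therefore test \eqref{err} with $z$, after mollifying in time, and obtain
\[
\ddt\big(\ip{\dot z-h_1}{z}+\tfrac12\norm{z}_d^2\big)+\norm{z}_V^2=\ip{\dot z-h_1}{\dot z}+\ip{h_2-G\dot z-Bz}{z}.
\]
Since $\norm{h_1}+\norm{h_2}\le Cr$, integration gives
\begin{equation}\label{equi}
\int_{t_0}^\infty\norm{z}_V^2\le C\sup_{t\ge t_0}\big(\norm{z}_V^2+\norm{\dot z}^2+r^2\big)+C\int_{t_0}^\infty\big(\norm{z}^2+\norm{\dot z}^2+r^2\big).
\end{equation}
Thus $S$ is integrable. By Lemma \ref{lem.rel}, $\dot S$ is bounded above. A nonnegative integrable function with this property tends to zero. Hence $(z,\dot z)\to0$ in $\E$ and $e\to0$. Also $\varrho\to0$, because $\varrho\in L^2$ and $\dot\varrho$ is bounded. This proves (b) and the first part of (c).

It follows that $\Pi-\Pi_*\to0$. By \eqref{hub}, $\int_t^{t+h}(u-u_*)\to0$ for each $h>0$. The function $u-u_*$ is the sum of a Lipschitz function and $-\kappa e$, which tends to zero. Therefore $u-u_*\to0$.
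\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.global}]
By \eqref{gain} and \eqref{gron},
\[
\int_0^{\cI(t)}\ee^{s^2}ds\le\int_{t_0}^t\kappa|e|^2\le\big(1+U(t_0)\big)\ee^{CY(t_0)}\ee^{C\cI(t)} .
\]
The left-hand side grows faster than every exponential of $\cI(t)$. Hence $\cI$ is bounded, and $k=k(t_0)+\cI$ converges. Lemmas \ref{lem.exist} and \ref{lem.conv} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.fixed}]
In this proof $C_\rho$ denotes constants that depend on $\rho$ but not on $\kappa$ or $t_0$. Since $|\varrho|^2\le2Y$, we have $r^2\le C\cE$, and therefore $U(t_0)\le C_\rho\cE(t_0)$. As long as $\cI\le1$, \eqref{gron} gives $1+U\le C_\rho$. Integrating \eqref{main} and using \eqref{Y}, we then obtain
\[
U(t)+\int_{t_0}^t\big(\tfrac14\norm{\dot z}_d^2+\ell^2\big)+(\kappa-C_\rho)\cI(t)\le C_\rho\cE(t_0).
\]
Choose $\kappa_\rho\ge1$ with $\kappa_\rho>2C_\rho\max\{1,\rho\}$. For $\kappa\ge\kappa_\rho$ this inequality gives $\cI<1$. By continuity it therefore holds on the whole interval of existence, and Lemma \ref{lem.conv} yields (a)--(c). The same inequality, together with \eqref{coer}, \eqref{Y} and \eqref{equi}, gives \eqref{unif}.
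\end{proof}

\begin{remark}
Estimate \eqref{unif} includes Lyapunov stability of the steady state with $q_0=1$. We do not exclude solutions with $q_0\to-1$, which represent the same attitude. Thus global convergence is consistent with the topological obstruction of \cite{BB}.
\end{remark}

\subsection{Necessity of the Minimum Phase Condition}
The next theorem characterizes (MP) without referring to any controller. It is in the spirit of the results on perfect regulation of linear systems in \cite{KS}.

\begin{theorem}\label{thm.nec}
The following are equivalent.
\begin{itemize}
\item[(i)] \textup{(MP)} holds.
\item[(ii)] There are a solution $w_*\in\cW(\R)$ of \eqref{zero} and a constant $C_0$ with the following property. For all $t_0\in\R$, all $\mathbf z_0$ in the unit ball of $\E$ and all $\delta>0$, there are an input and a solution of \eqref{model} on $[t_0,\infty)$ such that $z=w-w_*$ satisfies
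\begin{gather*}
(z,\dot z)(t_0)=\mathbf z_0,\qquad \nu(t_0)=\nu_r(t_0),\\
\int_{t_0}^\infty|\nu-\nu_r|^2\le\delta,\qquad \int_{t_0}^\infty\norm{(z,\dot z)}_\E^2\le C_0 .
\end{gather*}
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Apply Theorem \ref{thm.fixed} with $\rho=1$, $p(t_0)=0$, $q_0(t_0)=1$ and $\eta(t_0)=\eta_*(t_0)$. Then $Y(t_0)=0$. By \eqref{psi}, \eqref{Y} and \eqref{unif}, we have $\int|\nu-\nu_r|^2\le C/\kappa$, while $\int\norm{(z,\dot z)}_\E^2$ is bounded independently of $\kappa$. This gives (ii).

Assume (ii), and fix $t_0$, $\mathbf z_0$ and $T>t_0$. Let $z^0$ solve $\cL z^0=0$ with initial value $\mathbf z_0$. The derivation of \eqref{err} and \eqref{hbound} does not use (MP), although the constant in \eqref{hbound} may now depend on the interval $[t_0,T]$. On this interval $\norm{z}$ is bounded independently of $\delta$, because $\dot z$ is bounded in $L^2(H)$. Hence $h_1,h_2\to0$ in $L^1(t_0,T;H)$ as $\delta\to0$. Also $h_1(t_0)=0$.

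Lemma \ref{lem.weak}, applied to $z-z^0$, shows that $z\to z^0$ in $C([t_0,T];H)$. By weak lower semicontinuity,
\[
\int_{t_0}^\infty\norm{\cU(t,t_0)\mathbf z_0}_\E^2\,dt\le C_0
\]
for all $t_0$ and all $\mathbf z_0$ in the unit ball. Datko's theorem \cite{Dat} states that an exponentially bounded evolution family with this property is uniformly exponentially stable. Thus (MP) holds.
\end{proof}

\subsection{Necessity of the Internal Model}
Consider the two-panel satellite of Example \ref{ex}, with arbitrary $M$, $EI$ and $\gamma$. Let $v_r=0$ and $\Omega_r=\varpi\mathbf k$, where
\begin{equation}\label{spin}
\varpi(t)=\varpi_0+\sum_{l=1}^N\varpi_l\cos\omega_lt,\qquad \varpi_0,\dots,\varpi_N>0 .
\end{equation}
We assume (MP), which holds for small amplitudes by Theorem \ref{thm.mp}. Let $g=0$ and $f=b\,\mathbf j$, where the load $b\in L^2(-1,1)$ is constant in time. Disturbances of this form are among those rejected in the linear setting of \cite{GHP}.

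We allow a controller with state $\eta$ to be driven by any continuous finite-dimensional error signal $\epsilon$, for example $\nu-\nu_r$ or $(p,q,\nu_e)$. A closed-loop solution on $[0,\infty)$ is called \emph{regulated} if $(w,\dot w)$ and $\eta$ are bounded, $\nu-\nu_r\to0$ and $\epsilon\to0$.

\begin{theorem}\label{thm.im}
In this setting the following hold.
\begin{itemize}
\item[(a)] There is a dense $G_\delta$ set of loads $b$ with the following property. Let
\[
\dot\eta=\mathcal G_1\eta+\mathcal G_2\epsilon,\qquad u=\mathcal K\eta+\mathcal D\epsilon,
\]
where $\mathcal G_1$ generates a $C_0$-semigroup on a Hilbert space and the other operators are bounded. If the closed loop has a regulated solution, then $in\cdot\omega$ is an eigenvalue of $\mathcal G_1$ for every $n\in\Z^N$.
\item[(b)] Let $\dot\eta=\mathcal G(\eta,\omega t,\epsilon)$ and $u=\mathcal K(\eta,\omega t,\epsilon)$, where $\eta\in\R^{n_c}$, $\omega t\in\T^N$, and $\mathcal G,\mathcal K$ are locally Lipschitz. Then the set of loads for which the closed loop has a regulated solution has empty interior in $L^2(-1,1)$.
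\end{itemize}
\end{theorem}

We first determine the frequency content of $u_*$. Let $F_b$ be the $\mathbf j$-component of the force in $u_*$.

\begin{lemma}\label{lem.spec}
The map $b\mapsto F_b$ is linear and has infinite rank. For each $n\in\Z^N$, the functional $b\mapsto\hat F_b(n)$ is bounded and nonzero.
\end{lemma}

\begin{proof}
Equation \eqref{zero} is
\[
\ddot w+\gamma\dot w+Kw-\varpi^2w=b-\dot\varpi\xi,
\]
and $y_*=-\varpi w_*\mathbf i+(\dot w_*+\varpi\xi)\mathbf j$. With $\bar w=\int_{-1}^1w_*\,d\xi$, equation \eqref{hub} gives
\[
F_b=\ddot{\bar w}-\varpi^2\bar w-\int_{-1}^1b\,d\xi .
\]
The response to $-\dot\varpi\xi$ is odd in $\xi$ and does not contribute to $\bar w$. Thus $F_b$ is linear in $b$, and its coefficients are bounded functionals by (MP).

The constant function $1$ is not in $V$, so it is not a finite combination of eigenfunctions of $K$. Hence there are arbitrarily large eigenvalues $\lambda$ with an eigenfunction $\phi_\lambda$ satisfying $\int\phi_\lambda=1$. Take $b=\phi_\lambda$ and put $\cT=\partial_t^2+\gamma\partial_t-\varpi^2$. Then
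\begin{equation}\label{mode}
(\cT+\lambda)\bar w=1,\qquad F_{\phi_\lambda}=-(\gamma\partial_t+\lambda)\bar w .
\end{equation}

Fix $n$, let $|n|_1=\sum_l|n_l|$, and put $j=\lceil|n|_1/2\rceil$. We measure the degree of trigonometric polynomials by $|\cdot|_1$. By induction, $\cT^i1$ has degree at most $2i$, and for $i\ge1$ it differs from $(-\varpi^2)^i$ by terms of degree at most $2i-2$. Therefore the $n$th coefficient of $(-\cT)^i1$ vanishes for $i<j$. For $i=j$ it equals the $n$th coefficient $A_n$ of $\varpi^{2j}$. By \eqref{spin}, $A_n>0$.

Write
\[
\bar w=\sum_{i=0}^j\lambda^{-i-1}(-\cT)^i1+\lambda^{-j-1}\varsigma,\qquad\text{so that}\qquad(\cT+\lambda)\varsigma=(-\cT)^{j+1}1 .
\]
For large $\lambda$ and all real $s$ we have $|\lambda-s^2+i\gamma s|\ge\gamma\sqrt{\lambda/2}$. Parseval's identity on $\T^N$ therefore gives
\[
\big(\gamma\sqrt{\lambda/2}-\sup\varpi^2\big)\norm{\varsigma}_{L^2(\T^N)}\le\norm{\cT^{j+1}1}_{L^2(\T^N)}.
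\]
Thus $\varsigma\to0$ as $\lambda\to\infty$. By \eqref{mode},
\[
\lambda^{j}\hat F_{\phi_\lambda}(n)\to-A_n\ne0 .
\]
Each functional is therefore nonzero. Functionals with different values of $j$ have different decay rates along $\phi_\lambda$, so they are linearly independent. Hence the rank is infinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.im}]
Consider a regulated solution. By \eqref{hbound} we have $h_1,h_2\to0$, so $\norm{z}\to0$ by Lemma \ref{lem.weak}. Consequently,
\begin{align*}
\Pi-\Pi_*&=\ddt\big(\Phi(w_*)^*z\big)+o(1),\\
u-u_*&=\ddt(\Pi-\Pi_*)+\Gamma(\nu_r)(\Pi-\Pi_*)+o(1).
\end{align*}
Integration by parts shows that $(u-u_*)(t+\cdot)\to0$ in the sense of distributions as $t\to\infty$. Choose $t_j\to\infty$ with $\omega t_j\to0$ in $\T^N$. Then $u(t_j+\cdot)\to u_*$ in the sense of distributions. Passing to a subsequence, we may assume that $\eta(t_j)$ converges weakly to some $\eta^0$.

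(a) By Lemma \ref{lem.spec} and Baire's theorem, the loads with $\hat F_b(n)\ne0$ for all $n$ form a dense $G_\delta$ set. Take such a load. Since $\epsilon\to0$, the states $\eta(t_j+s)$ converge weakly to $\ee^{s\mathcal G_1}\eta^0$ for each $s\ge0$. This orbit is therefore bounded, and $u_*(s)=\mathcal K\ee^{s\mathcal G_1}\eta^0$. Let $\eta^n$ be a weak limit point, as $T\to\infty$, of
\[
\frac1T\int_0^T\ee^{-in\cdot\omega s}\,\ee^{s\mathcal G_1}\eta^0\,ds .
\]
Then $\ee^{t\mathcal G_1}\eta^n=\ee^{in\cdot\omega t}\eta^n$ for all $t\ge0$, and $\mathcal K\eta^n=\hat u_*(n)\ne0$. Thus $in\cdot\omega$ is an eigenvalue.

(b) The functions $\eta(t_j+\cdot)$ converge locally uniformly to the solution $\eta(\cdot\,;\eta^0)$ of $\dot\eta=\mathcal G(\eta,\omega t,0)$ starting at $\eta^0$. Hence
\[
u_*(s)=\mathcal K\big(\eta(s;\eta^0),\omega s,0\big),\qquad s\ge0 .
\]
For each $T>0$, the right-hand side is a locally Lipschitz function of $\eta^0$, defined on an open subset of $\R^{n_c}$, with values in $C([0,T];\R^6)$. Therefore the functions $F_b|_{[0,T]}$, for loads that admit a regulated solution, form a set of Hausdorff dimension at most $n_c$.

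By Lemma \ref{lem.spec}, the map $b\mapsto F_b|_{[0,T]}$ has rank at least $n_c+1$ for large $T$. The image of a nonempty open set of loads then has Hausdorff dimension at least $n_c+1$. This proves (b).
\end{proof}

\begin{remark}
If $N\ge2$, the eigenvalues required in (a) are dense in the imaginary axis. The passive controller of \cite{GHP} is finite-dimensional. The observer based controller of \cite{GHP} consists of a finite-dimensional part and a finite rank perturbation of an exponentially stable generator. Both have only finitely many imaginary eigenvalues, so both structures are excluded by (a), already for $N=1$.
\end{remark}

\section{Conclusion}\label{sec.con}

Under the minimum phase condition, one model-free controller achieves global position and attitude regulation of the nonlinear model \eqref{model} for smooth quasi-periodic signals with known basic frequencies. The condition is equivalent to arbitrarily accurate tracking with uniformly square-integrable transient vibrations. The two-panel example shows that a linear internal model cannot omit any combination frequency.

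Several questions remain open. The appendages are linearly elastic, so geometric stiffening is not modelled, and the damping must act throughout them. We obtain square integrability of the errors but no decay rate. Uniqueness is proved only for the dense set of data \eqref{reg}, although the regulation theorems cover all finite-energy solutions. Finally, Theorem \ref{thm.nec} does not rule out regulation without (MP) by model-based controllers that allow larger transients.

\end{document}
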